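# Rapid Mixing of the Random Chord Walk in Well-Rounded Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract**

The chord walk in a convex body $K\subseteq\mathbb R^n$ repeatedly chooses a uniformly random direction and follows it to the boundary. Suppose $n\ge3$ and $B\subseteq K\subseteq RB$, where $B$ is the unit ball. With no assumption on smoothness or curvature, we show that the walk from the origin is close in variation distance to the equilibrium measure of $K$ after $O^*(n^2R^2)$ steps. This is optimal up to logarithms. Stopped part way along a chord, the same walk gives an exact sample of reflected Brownian motion at time $T$, and we show that this takes $O(1+n^2T)$ steps in expectation. A coupling argument then yields an almost uniform point of $K$ in $O(n^2R^2\log(1/\varepsilon))$ expected steps, without any isoperimetric inequality.

## 1 Introduction

Since the work of Dyer, Frieze and Kannan [8], random walks in convex bodies have usually been analysed through conductance. Bubley, Dyer and Jerrum [6] showed that coupling also gives a polynomial bound. For a body with $B\subseteq K\subseteq RB$, their walk takes $O^*(n^5R^4)$ steps, where $O^*$ hides logarithmic factors. The loss comes from rejected moves. These drive the coupled walks apart, so the steps must be kept very short. They ended by asking for an argument which permits longer steps.

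We study a walk which has no acceptance test, and whose steps are as long as possible. From its current point, the *chord walk* travels in a uniformly random direction until it reaches $\partial K$.

This walk has a long history. Its transition operator is the one which Neumann [20] iterated to solve the Dirichlet problem in convex domains. In numerical analysis it is the "walk on boundary" of Sabelfeld and Simonov [22]. Its stationary law is the electrostatic equilibrium measure of $K$, and it has been used to compute capacitance [18]. Evans [9] studied its ergodicity as a stochastic billiard. We know of no earlier bound on its mixing time which is polynomial in the dimension. For the related billiard with the cosine law of reflection, Dieker and Vempala [7] proved rapid mixing when the curvature of $\partial K$ is bounded, a condition which excludes polytopes.

Our main result is that, for $n\ge3$ and every convex body with $B\subseteq K\subseteq RB$, the chord walk mixes in $O^*(n^2R^2)$ steps. It may start at any interior point, and the distance of that point from the boundary enters only through its logarithm.

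The proof attaches a clock to the walk. At clock time $T$, the position of the walk has exactly the law of reflected Brownian motion, which is easy to couple. The clock is, in different notation, the time variable of the parabolic walk on boundary [22], and the identity is a probabilistic reading of the classical layer representation of the Neumann heat kernel. Our first contribution is to prove that the clock advances at rate $\Omega(1/n^2)$ per step, in spite of the short chords near edges and corners. Our second is to pass from clock time back to a fixed number of steps. Both rely on the gauge function, which is also central to [6].

We make no effort to optimise constants, and $c$ denotes a sufficiently large absolute constant. We assume exact real arithmetic and exact computation of the end of a chord, and we count steps.

Section 2 contains the definitions, the statements of the main theorems and some lemmas. Section 3 analyses the walk. Section 4 gives a better bound for warm starts, a lower bound and an application to capacity. Section 5 compares the results with earlier work.

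## 2 Background and preliminaries

### 2.1 Convex bodies and gauge functions

Throughout, $n\ge3$ and $K$ is a convex body with $B\subseteq K\subseteq RB$. Write $|K|$ for its volume, $\pi$ for its uniform distribution, $\nu$ for the outward unit normal and $dA$ for surface area. The gauge function $f(y)=\inf\{t>0:y\in tK\}$ satisfies $|\nabla f|\le1$. Also $y\cdot\nu\ge1$ on $\partial K$, so the area of $\partial K$ satisfies $|\partial K|\le n|K|$.

The gauge function lets us reflect functions across $\partial K$.

**Lemma 1** *Let $u\in C(K)\cap H^1(K)$. Put $\tilde u=u$ on $K$, and $\tilde u(y)=f(y)^{-n}u(y/f(y)^2)$ outside $K$. Then $\tilde u$ is continuous, lies in $H^1(\mathbb R^n)$, and*
$$\int_{K^c}\tilde u^2=\int_Ku^2,\qquad \int_{K^c}|\nabla\tilde u|^2\le2n^2\int_Ku^2+2\int_K(1+2|y|)^2|\nabla u|^2 .$$

**Proof:** The map $\iota(y)=y/f(y)^2$ fixes $\partial K$ and sends $K^c$ onto $\operatorname{int}K\setminus\{0\}$. Its Jacobian has absolute value $f^{-2n}$. On $K^c$ we have $\|D\iota\|\le f^{-2}+2|y|f^{-3}\le1+2|\iota(y)|$, and so
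$$|\nabla\tilde u|\le f^{-n}\big(n|u\circ\iota|+(1+2|\iota|)\,|(\nabla u)\circ\iota|\big).$$
Now square and change variables. □

Let $\bar u$ denote the mean of $u$ over $K$. The Poincaré constant $C_P$ is the least number such that $\int_K(u-\bar u)^2\le C_P\int_K|\nabla u|^2$ for all $u$. By Lemma 1, the extension $w$ of $u-\bar u$ satisfies
$$\int_{\mathbb R^n}|\nabla w|^2\le\tau\int_K|\nabla u|^2,\qquad\text{where }\ \tau=19R^2+2n^2C_P. \tag{1}$$

### 2.2 Potentials and the equilibrium measure

Let $\gamma_a$ be the $N(0,aI)$ density, with $\gamma_a=0$ for $a\le0$. For $\alpha\ge0$ let $G_\alpha=\int_0^\infty e^{-\alpha a}\gamma_a\,da$. If $\omega$ is the area of $\partial B$, then
$$G(y)=\tfrac12G_0(y)=\frac{|y|^{2-n}}{(n-2)\omega}$$
is the Newtonian kernel. For a given $\alpha$, put
$$\mathcal E(v,w)=\int_{\mathbb R^n}\big(\tfrac12\nabla v\cdot\nabla w+\alpha vw\big),$$
and let $\mathcal E_K$ be the same integral over $K$. Let $\mathcal H$ be the completion of $C_c^\infty(\mathbb R^n)$ under $\langle v,w\rangle=\int\nabla v\cdot\nabla w$.

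We use some standard potential theory [15]. Let $\sigma$ be a signed measure on $K$ for which $|\sigma|$ has finite energy, and let $w$ be continuous and in the relevant Sobolev space. Then
$$\int w\,d\sigma=\mathcal E(G_\alpha*\sigma,w)=\langle G*\sigma,w\rangle .$$
The squared norms of these two potentials are $\iint G_\alpha(y-z)\,d\sigma\,d\sigma$ and $\iint G(y-z)\,d\sigma\,d\sigma$.

Let $U(y)$ be the probability that Brownian motion from $y$ ever hits $K$. Among functions in $\mathcal H$ equal to 1 on $K$, it has the least norm, and the *capacity* of $K$ is $\operatorname{cap}K=\int|\nabla U|^2$. The *equilibrium measure* $\mu$ is the probability measure on $\partial K$ with $G*\mu=U/\operatorname{cap}K$.

Let $\ell(z)$ be the distance one can travel within $K$ from $z$ in a uniformly random direction. Polar coordinates give $\int_KG(y-z)\,dy=\mathbf E\,\ell(z)^2/(2(n-2))$. Integrating against $\mu$,
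$$\frac{|K|}{\operatorname{cap}K}=\frac{\mathbf E_\mu\ell^2}{2(n-2)}. \tag{2}$$
On $\partial K$ we have $\ell\le2R$, and $\ell=0$ with probability at least $\frac12$. This gives the first inequality in
$$\frac{n-2}{R^2}\le\frac{\operatorname{cap}K}{|K|}\le n(n-2). \tag{3}$$
The second follows from the test function $\min\{1,f^{2-n}\}$.

### 2.3 The random walk

For $z\in K$ let $r(z,\xi)=\max\{r\ge0:z+r\xi\in K\}$. Let $\xi_1,\xi_2,\dots$ be independent standard Normal vectors. The chord walk $Z_j$ and its clock $S_j$ are defined by
$$r_j=r(Z_{j-1},\xi_j),\qquad Z_j=Z_{j-1}+r_j\xi_j,\qquad S_j=r_1^2+\dots+r_j^2 .$$
Let $Q$ be the transition kernel of $Z_j$. If $\xi_j$ points out of $K$, then $r_j=0$ and the walk stays where it is. We count this as a step.

The position at clock time $t$ is
$$Y_t=Z_{j-1}+\sqrt{t-S_{j-1}}\;\xi_j\qquad(S_{j-1}\le t<S_j).$$
Computing $Y_T$ takes $N_T=\min\{j:S_j>T\}$ steps. The probability that $z+\sqrt T\xi\in\operatorname{int}K$ is bounded below over $z\in K$. Hence $N_T$ is finite almost surely, and $\sum_j\mathbf Ee^{-\alpha S_j}<\infty$ for each $\alpha>0$.

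*Reflected Brownian motion* in $K$ is the solution of $dX=dW-\nu\,dL$. Here $W$ is standard Brownian motion and $L$ increases only while $X\in\partial K$. It exists and is unique in every convex body [23]. Let $P_t$ be its semigroup and $p_t(x,y)$ its transition density.

In both theorems below, $n\ge3$, $B\subseteq K\subseteq RB$, and $Z_0=x$ is a point of $K$ at distance at least $\delta>0$ from $\partial K$.

**Theorem 1** *For $0<\varepsilon\le\frac12$, we have $\mathrm{d_{TV}}(Z_k,\mu)\le\varepsilon$ whenever*
$$k\ge c\,nR^2\big(n+\ln(R/\delta)\big)\ln(nR/\varepsilon).$$

**Theorem 2** *Let $T>0$.*

*(i) The point $Y_T$ has density $p_T(x,\cdot)$.*

*(ii) If $x=0$, then $\mathbf EN_T\le7+90n^2T$.*

*(iii) For all $k\ge1$, $\mathbf P(N_T>k)\le15e^{-k/k_0}$, where $k_0=4+2n^2T+27R^2(1+n\ln(R/\delta))$.*

Part (i) concerns a single time. The process $Y$ is not itself a Brownian motion.

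**Corollary 1** *Let $x=0$ and $T=8R^2\lceil\log_2(1/\varepsilon)\rceil$. Then $\mathrm{d_{TV}}(Y_T,\pi)\le\varepsilon$, and $Y_T$ is computed in at most $7+720n^2R^2\lceil\log_2(1/\varepsilon)\rceil$ expected steps.*

### 2.4 Smoothing $K$

It suffices to prove these results for smooth bodies. Choose convex bodies $K_i$ with $C^\infty$ boundaries such that $K\subseteq K_i\subseteq(1+1/i)K$.

Suppose $z_i\in K_i$ and $z_i\to z$. By closedness, the upper limit of $r_{K_i}(z_i,\xi)$ is at most $r(z,\xi)$. Almost surely $\xi$ is not on the boundary of the cone generated by $K-z$. If then $r(z,\xi)>0$, the open chord lies in $\operatorname{int}K$, so the lower limit is at least $r(z,\xi)$. By induction, walks driven by the same $\xi_j$ have $Z_j$ and $S_j$ converging almost surely. So do $Y_T$ and $N_T$, since almost surely no $S_j$ equals $T$.

Next, $U(y)\le U_i(y)\le U(y/(1+1/i))$. Taking Laplacians shows that the equilibrium measures converge weakly. Finally, reflected motions in $K$ and $K_i$ driven by the same $W$ satisfy $d|X-X^i|^2\le2(R/i)\,dL$, so they converge too.

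Variation distance is lower semicontinuous under weak convergence, and expected numbers of steps pass to the limit by Fatou's lemma. We therefore assume that $\partial K$ is smooth until the end of section 3.

For smooth $K$, the substitution $\xi=(y-z)/\sqrt a$ shows that a step from $z$ lasts for time $a>0$ and ends at $y\in\partial K$ with density
$$\frac{(y-z)\cdot\nu(y)}{2a}\,\gamma_a(y-z)\;da\,dA(y). \tag{4}$$
Integrating over $a$, and adding the chance of standing still,
$$Q(z,dy)=\frac{(y-z)\cdot\nu(y)}{\omega|y-z|^n}\,dA(y)+\tfrac12\mathbf 1_{\partial K}(z)\,\delta_z(dy). \tag{5}$$

### 2.5 Coupling

The following known estimates for reflected Brownian motion take the place of an isoperimetric inequality. We derive them by the coupling with change of measure of [1].

**Lemma 2** *Let $T_0=8R^2$. Then*

*(i) $\mathrm{d_{TV}}(X_{kT_0},\pi)\le2^{-k}$ from every starting point;*

*(ii) $p_t\le3/|K|$ for all $t\ge T_0$;*

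*(iii) $C_P\le6R^2$, and hence $\tau\le15n^2R^2$.*

**Proof:** Drive $X$ and $X'$, started at $x$ and $x'$, by the same $W$. Until they meet, give $X'$ an extra drift of speed $|x-x'|/t$ towards $X$. By convexity, reflection never increases their distance, so $X_t=X'_t$. Girsanov's theorem removes the drift with a weight $\Xi$ satisfying $\mathbf E\,\Xi=1$ and $\mathbf E\,\Xi^2\le e^{4R^2/t}$. Thus $P_t\phi(x')=\mathbf E(\Xi\,\phi(X_t))$ for bounded $\phi$.

At $t=T_0$, the laws from $x$ and $x'$ are therefore within variation distance $\frac12\sqrt{e^{1/2}-1}<\frac12$. Iterating gives (i).

By Cauchy–Schwarz, $P_t\phi(x')^2\le e^{4R^2/t}P_t(\phi^2)(x)$. Average over $x\sim\pi$ and take $\phi=p_t(x',\cdot)$ to get $\int p_t(x',y)^2dy\le e^{4R^2/t}/|K|$. By symmetry and Cauchy–Schwarz, $p_{2t}\le e^{4R^2/t}/|K|$, which gives (ii).

The operator $P_{T_0}$ at least halves the oscillation of any function. Applying this to the first nonconstant eigenfunction gives $e^{-T_0/(2C_P)}\le\frac12$, and (iii) follows. □

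### 2.6 Technical results

The first lemma describes the average effect of one step.

**Lemma 3** *Let $z\in K$, $r=r(z,\xi)$, $b>0$ and $s=\min\{r^2,b\}$. For $u\in C^1([0,b]\times K)$,*
$$\mathbf E\,u(s,z+\sqrt s\,\xi)-u(0,z)=\int_0^b\!\!\int_K\Big(\gamma_a(y-z)\,\partial_au-\tfrac12\nabla\gamma_a(y-z)\cdot\nabla u\Big)dy\,da. \tag{6}$$
*Consequently, for $\phi\in C^1(K)$ and $\alpha\ge0$,*
$$\phi(z)-\mathbf E\big(e^{-\alpha r^2}\phi(z+r\xi)\big)=\mathcal E_K\big(G_\alpha(\cdot-z),\phi\big). \tag{7}$$

**Proof:** Along the path $y=z+\sqrt a\,\xi$, the derivative of $u$ is $\partial_au+(y-z)\cdot\nabla u/(2a)$. By convexity, $a\le r^2$ if and only if $y\in K$. Integrate over $a$, take expectations, and use $\nabla\gamma_a(y)=-y\gamma_a(y)/a$. This gives (6). For (7), take $u=e^{-\alpha a}\phi(y)$ and let $b\to\infty$. □

Next we bound a measure on $\partial K$ by means of its potential. This is a Hardy inequality of a standard kind (compare [10]), combined with Lemma 1.

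**Lemma 4** *Let $\alpha>0$ and let $\kappa$ be a finite measure on $\partial K$. Suppose $G_\alpha*\kappa\le V$ on $\partial K$, where $V$ is positive and continuous there. Then every Lipschitz $u\ge0$ on $K$ satisfies*
$$\int\frac{u^2}{V}\,d\kappa\le(n^2+2\alpha)\int_Ku^2+\tfrac32\int_K(1+2|y|)^2|\nabla u|^2 .$$

**Proof:** Call the left side $I$, and put $h=u/V$ and $\sigma=h\kappa$. Since $2h(y)h(z)\le h(y)^2+h(z)^2$,
$$\iint G_\alpha(y-z)\,d\sigma\,d\sigma\le\int h^2\,(G_\alpha*\kappa)\,d\kappa\le I .$$
Hence $I=\int\tilde u\,d\sigma=\mathcal E(G_\alpha*\sigma,\tilde u)\le\sqrt{I\,\mathcal E(\tilde u,\tilde u)}$. So $I\le\mathcal E(\tilde u,\tilde u)$, and Lemma 1 completes the proof. □

We need two estimates for $\mu$.

**Lemma 5** *(i) The density of $\mu$ with respect to $dA$ is at least $1/(4n^2R|K|)$.*

*(ii) For $0<\rho\le1$, let $b(z)=\mathbf P(0<\ell(z)<\rho)$. Then $\int b\,d\mu\le nR\rho^{1/4}$.*

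**Proof:** The density is $q/\operatorname{cap}K$, where $q=-\partial_\nu U=|\nabla U|$ is evaluated from outside.

(i) Start Brownian motion at $z+t\nu$, with $z\in\partial K$ and $t$ small. With probability $t/(2R)$ it reaches height $2R$ above the tangent plane at $z$ before touching that plane. It then avoids $RB$ for ever with probability at least $1-2^{2-n}\ge\frac12$. So $q\ge1/(4R)$, and (3) gives the claim.

(ii) Integrate the Rellich identity
$$\operatorname{div}\big(|\nabla U|^2y-2(y\cdot\nabla U)\nabla U\big)=(n-2)|\nabla U|^2$$
over $K^c$. This gives $\int q^2dA\le\int q^2\,(y\cdot\nu)\,dA=(n-2)\operatorname{cap}K$. Let $\bar b$ be the average of $b$ with respect to area. By Cauchy–Schwarz, $b^2\le b$ and (3),
$$\Big(\int b\,d\mu\Big)^2\le\frac{(n-2)|\partial K|}{\operatorname{cap}K}\,\bar b\le nR^2\,\bar b .$$

Fix a unit vector $\theta$, and let $K_\theta$ be the projection of $K$ on $\theta^\perp$. The length of the chord in direction $\theta$ is a concave function on $K_\theta$, and is at least 2 at the origin. It is therefore at least $\rho$ on $(1-\rho/2)K_\theta$. Projection from $\partial K$ has Jacobian $|\theta\cdot\nu|$, so for this direction
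$$\int_{0<\ell<\rho}|\theta\cdot\nu|\,dA\le\tfrac12(n-1)\rho\,|K_\theta|\le\tfrac14n\rho\,|\partial K| .$$
For uniform $\theta$ we have $\mathbf P(|\theta\cdot\nu|\le\sqrt\rho)\le\sqrt{n\rho}$. Hence $\bar b\le\sqrt{n\rho}+\frac14n\sqrt\rho\le n\sqrt\rho$. □

Finally, the law of a long chord depends regularly on its starting point. Let $Q_\rho$ be the kernel obtained by multiplying (5) by $\chi(|y-z|/\rho)$, where $\chi(s)=\min\{1,(2s-1)_+\}$.

**Lemma 6** *If $|\phi|\le1$, then $Q_\rho\phi$ is $(3n^2/\rho)$-Lipschitz on $K$.*

**Proof:** The gradient in $z$ of the density of $Q_\rho$ vanishes for $|y-z|<\rho/2$. Elsewhere its length is at most $(n+1)/(\omega|y-z|^n)$. By convexity, the part of $\partial K$ within distance $s$ of $z$ has area at most $\omega s^{n-1}$. Writing $|y-z|^{-n}=\int_{|y-z|}^\infty ns^{-n-1}ds$, we get
$$|\nabla Q_\rho\phi|\le(n+1)\int_{\rho/2}^\infty ns^{-2}\,ds\le3n^2/\rho .\qquad\square$$

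## 3 Analysis of the random walk

Sections 3.1 and 3.2 prove Theorem 2. Section 3.3 treats a walk whose initial law is bounded by a multiple of $\mu$, and section 3.4 reduces Theorem 1 to that case.

### 3.1 Reading the clock

Let $\phi\in C_c^\infty(\operatorname{int}K)$ and $u(t,\cdot)=P_{T-t}\phi$. Then $u$ is smooth on $[0,T]\times K$, with $\partial_tu=-\frac12\Delta u$ and $\partial_\nu u=0$. For any time shift of $u$, the inner integral in (6) equals
$$-\tfrac12\int_K\operatorname{div}\big(\gamma_a(y-z)\nabla u\big)\,dy=0 .$$
So $u(S_j\wedge T,Y_{S_j\wedge T})$ is a bounded martingale in $j$. Letting $j\to\infty$ gives $\mathbf E\phi(Y_T)=P_T\phi(x)$, which proves Theorem 2(i).

Now decompose the law of $Y_t$ according to the step in progress at time $t$. This shows that
$$\mathbf E\sum_{j\ge0}\gamma_{t-S_j}(y-Z_j)\le p_t(x,y), \tag{8}$$
with equality, for almost every $y\in K$. The left side is lower semicontinuous in $y$ and the right side is continuous. Hence the inequality (8) holds at every $y\in K$, including boundary points.

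### 3.2 Keeping the clock running

Put $\alpha=1/T$, and define measures $\kappa_j$ by $\int\phi\,d\kappa_j=\mathbf E(e^{-\alpha S_j}\phi(Z_j))$.

*The mean.* Let $x=0$, and put
$$\kappa=\sum_{j\ge1}\kappa_j,\qquad V=\int_0^\infty e^{-\alpha t}p_t(0,\cdot)\,dt .$$
Then $V$ is smooth and positive on $K\setminus\{0\}$, and $\int_KV=T$. By (8), $G_\alpha*\kappa\le V$ on $\partial K$.

Li and Yau [16, Theorem 1.1] proved that a positive solution of the Neumann heat equation in a smooth convex body satisfies
$$|\nabla p_t|^2/p_t\le2\partial_tp_t+np_t/t .$$
Also $\frac{d}{dt}\mathbf E|X_t|^2\le n$, since $y\cdot\nu\ge0$ on $\partial K$. Together these give $\int_K|y|^2|\nabla p_t|^2/p_t\le2n+n^2$. By Cauchy–Schwarz in $t$,
$$\int_K|y|^2\frac{|\nabla V|^2}{V}\le(n^2+2n)T .$$

Take $u=\chi(|y|)\sqrt V$, with $\chi$ as in section 2.6. Then $u^2=V$ on $\partial K$, $u$ vanishes on $\frac12B$, and
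$$(1+2|y|)^2|\nabla u|^2\le72V+8|y|^2|\nabla V|^2/V .$$
Lemma 4 gives
$$\kappa(\partial K)\le2+n^2T+108T+12(n^2+2n)T\le2+33n^2T .$$
Since $N_T-1\le e\sum_{j\ge1}e^{-\alpha S_j}$, Theorem 2(ii) follows. With Lemma 2(i), this also proves Corollary 1.

*The tail.* First let $Z_0$ be uniform on the ball $x+\delta B$. Its density $g$ is at most $M/|K|$, where $M=(R/\delta)^n$. Put $v_j=G_\alpha*\kappa_j$. Integrating (7) against $\kappa_j$,
$$\mathcal E_K(v_j,\phi)=\int\phi\,d\kappa_j-\int\phi\,d\kappa_{j+1}. \tag{9}$$

Each $v_j$ lies in $C^{1,1/2}(K)$. This holds for the volume potential $v_0$. If it holds up to $v_j$, then (9) and Green's formula show that $\kappa_{j+1}$ has a $C^{1/2}$ density on $\partial K$. The single layer potential of such a density lies in $C^{1,1/2}(K)$ [19].

Let $\beta=1/(1+\ln M)$, $\eta=1/k_0$ and $\lambda=1/(1-\eta)$. Fix $m$, and now put
$$V=\sum_{j=0}^m\lambda^jv_j,\qquad\kappa=\sum_{j=1}^m\lambda^j\kappa_j .$$
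Multiply (9) by $\lambda^j$ and sum. For $\phi\ge0$ we may drop the term in $\kappa_{m+1}$, so
$$\mathcal E_K(V,\phi)\le\int_K\phi g+\eta\int\phi\,d\kappa. \tag{10}$$

Take $\phi=V^\beta$, and write $I_1=\int_KV^{\beta-1}|\nabla V|^2$ and $I_2=\int_KV^{1+\beta}$. The left side of (10) is $\frac12\beta I_1+\alpha I_2$. Lemma 4, with $u=V^{(1+\beta)/2}$, gives
$$\int V^\beta\,d\kappa\le(n^2+2\alpha)I_2+\tfrac{27}2R^2I_1 .$$
The choice of $k_0$ ensures that $\eta(n^2+2\alpha)\le\frac12\alpha$ and $27\eta R^2\le\beta$. So (10) implies $\frac12\alpha I_2\le\int_KgV^\beta$. By Hölder's inequality, $\alpha\|V\|_{1+\beta}\le2\|g\|_{1+\beta}$, with norms taken over $K$. A second application gives
$$\alpha\int_KV\le2|K|^{\beta/(1+\beta)}\|g\|_{1+\beta}\le2M^{\beta}\le2e .$$

Putting $\phi=1$ in (9) gives $\alpha\int_Kv_j=\mathbf E(e^{-\alpha S_j}-e^{-\alpha S_{j+1}})$. Let $m\to\infty$ and keep only the terms with $j\ge k$. We obtain
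$$\mathbf Ee^{-\alpha S_k}\le2e\,(1-\eta)^k. \tag{11}$$

To return to the starting point $x$, let $h_k(z)$ be the value of $\mathbf Ee^{-\alpha S_k}$ when $Z_0=z$. For interior $z$, (4) gives
$$h_k(z)=-\tfrac12\int_{\partial K}\nu(y)\cdot\nabla G_\alpha(y-z)\,h_{k-1}(y)\,dA(y).$$
Thus $\frac12\Delta h_k=\alpha h_k\ge0$, and $h_k(x)$ is at most the average of $h_k$ over $x+\delta B$. So (11) also holds when $Z_0=x$. Since $\mathbf P(N_T>k)=\mathbf P(S_k\le T)\le e\,\mathbf Ee^{-\alpha S_k}$, Theorem 2(iii) follows.

### 3.3 Mixing from a warm start

We use the classical fact, going back to Poincaré and Plemelj, that $Q$ is symmetric in the energy norm [13]. The link between its contraction in that norm and extension constants is also known; see [21] for bounds in three dimensions. Lemmas 5 and 6 let us convert decay of energy into decay of variation. Write $\|\sigma\|_1$ for the total mass of $|\sigma|$.

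**Lemma 7** *The measure $\mu$ is stationary. If $\zeta$ is a measure with $0\le\zeta\le M\mu$, then*
$$\big\|\zeta Q^k-\zeta(\partial K)\,\mu\big\|_1\le10\,n^2R\sqrt\tau\;M\,e^{-k/(10\tau)} .$$

**Proof:** Define $H$ on $\mathcal H$ by $\langle Hv,w\rangle=\int_K\nabla v\cdot\nabla w$. It is self-adjoint, with $0\le H\le I$. If $|\sigma|$ is at most a multiple of $\mu$, then (7) with $\alpha=0$ gives
$$\int w\,d(\sigma-\sigma Q)=\langle H(G*\sigma),w\rangle\qquad(w\in C_c^\infty). \tag{12}$$
As $G*\mu$ is constant on $K$, it follows that $\mu Q=\mu$.

Let $\sigma_k=\zeta Q^k-\zeta(\partial K)\mu$ and $v_k=G*\sigma_k$. Then $\sigma_k$ has total mass zero and $|\sigma_k|\le M\mu$. By (12), $v_{k+1}=(I-H)v_k$.

Let $w$ be the extension of $v_k-\bar v_k$ from $K$. Because $\sigma_k$ has mass zero,
$$\|v_k\|_{\mathcal H}^2=\int v_k\,d\sigma_k=\int w\,d\sigma_k=\langle v_k,w\rangle .$$
So (1) gives $\|v_k\|_{\mathcal H}^2\le\|w\|_{\mathcal H}^2\le\tau\langle Hv_k,v_k\rangle$. Since $(I-H)^2\le I-H$, each step multiplies $\|v_k\|_{\mathcal H}^2$ by at most $1-1/\tau$. Therefore
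$$\|v_k\|_{\mathcal H}^2\le e^{-k/\tau}M^2/\operatorname{cap}K. \tag{13}$$

Let $0<\rho\le1$ and $|\phi|\le1$. Put $u=Q_\rho\phi$, and now let $w$ be the extension of $u-\bar u$. By (1), Lemma 6, (13) and (3),
$$\int\phi\,d(\sigma_kQ_\rho)=\langle v_k,w\rangle\le3n^2R\sqrt\tau\,M\rho^{-1}e^{-k/(2\tau)} .$$
For $z\in\partial K$, the kernel $Q-\frac12I-Q_\rho$ is nonnegative and has mass at most $b(z)$. By Lemma 5(ii),
$$\|\sigma_{k+1}\|_1\le\tfrac12\|\sigma_k\|_1+MnR\rho^{1/4}+3n^2R\sqrt\tau\,M\rho^{-1}e^{-k/(2\tau)} .$$
With $\rho=e^{-2k/(5\tau)}$, the last two terms total at most $4n^2R\sqrt\tau\,Me^{-k/(10\tau)}$. The lemma follows by induction, as $\|\sigma_0\|_1\le M$ and $10e^{-1/(10\tau)}\ge9$. □

### 3.4 Making the walk warm

We now prove Theorem 1. After the diffusion has mixed, we wait for a step of appreciable duration. The end of that step has a well spread law.

Let $T=8R^2$ and $m=\lfloor k/2\rfloor$. Let $J$ be the first index $j$, if there is one, such that
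$$S_{j-1}\le2T,\qquad S_j>T,\qquad r_j^2\ge T/m .$$
Otherwise put $J=\infty$. This is a stopping time. If $N_{2T}\le m$, then at most $m$ steps cover the interval $(T,2T]$, and one of them lasts at least $T/m$. Hence $\mathbf P(J>m)\le\mathbf P(N_{2T}>m)$.

For $j\le m$, let $\zeta_j$ be the law of $Z_j$ restricted to the event $J=j$. We bound its density by (4), using $(y-z)\cdot\nu\le2R$ and splitting according to the duration $a$ of step $j$.

If $a\le T$, the step ends at a time in $(T,3T]$. By (8) and Lemma 2(ii), these steps contribute at most
$$\frac{Rm}{T}\int_T^{3T}p_t(x,y)\,dt\le\frac{6Rm}{|K|}.$$
Since $|K|\le(2R)^n$, the steps with $a>T$ contribute at most
$$\int_T^\infty\frac Ra\,(2\pi a)^{-n/2}\,da\le\frac R{|K|}.$$
By Lemma 5(i), it follows that $\zeta_j\le28n^2R^2m\,\mu$.

The law of $Z_k$ is $\sum_{j\le m}\zeta_jQ^{k-j}$ plus a measure of mass $\mathbf P(J>m)$. Apply Lemma 7 to each term, with $k-j\ge m$ and $\tau\le15n^2R^2$. Apply Theorem 2(iii) to the remainder. This gives
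$$\mathrm{d_{TV}}(Z_k,\mu)\le560\,m^2n^5R^4\exp\Big(\frac{-m}{150n^2R^2}\Big)+15\exp\Big(\frac{-m}{36n^2R^2+27nR^2\ln(R/\delta)}\Big).$$
For $c$ large enough, each term is at most $\varepsilon/2$ whenever $k$ satisfies the bound of Theorem 1. This proves the theorem.

## 4 Improvements and consequences

### 4.1 A faster bound from a warm start

Lemma 7 can use any estimate of $C_P$. Let $\Lambda$ be the largest eigenvalue of the covariance matrix of $\pi$. Kannan, Lovász and Simonovits [12] conjectured that $C_P\le c\Lambda$ for every convex body, and this is now a theorem; see [2]. We use it only here.

**Theorem 3** *Let $n\ge3$, $B\subseteq K\subseteq RB$ and $0<\varepsilon\le\frac12$. Suppose the law of $Z_0$ is at most $M\mu$, or at most $M\pi$. Then $\mathrm{d_{TV}}(Z_k,\mu)\le\varepsilon$ whenever $k\ge c\,n^2\Lambda\ln(nRM/\varepsilon)$.*

**Proof:** The diameter of $K$ is at most $2(n+1)\sqrt\Lambda$ [12]. Taking $R$ as small as possible therefore gives $\tau=O(n^2\Lambda)$.

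For smooth $K$, the first case is Lemma 7. In the second case, (5) shows that $Z_1$ has density at most
$$\frac M{|K|}\int_K\frac{dz}{\omega|y-z|^{n-1}}\le\frac{2RM}{|K|}.$$
By Lemma 5(i) its law is at most $8n^2R^2M\mu$, and Lemma 7 applies again.

For general $K$ we use section 2.4, noting that the covariance matrices converge. If the initial law is $\psi\mu$, first approximate $\psi$ in $L^1(\mu)$ by a continuous function on $\mathbb R^n$ with values in $[0,M]$. Then apply Lemma 7 to $\psi\mu_i$, which converges weakly to $\psi\mu$. □

An isotropic body contains $B$ [12] and has $\Lambda=1$. For such a body, $O^*(n^2)$ steps suffice from a warm start.

### 4.2 A lower bound

**Theorem 4** *For $n\ge11$ and $R\ge4$ there is a body with $B\subseteq K\subseteq RB$ in which the walk from the origin has $\mathrm{d_{TV}}(Z_k,\mu)\ge\frac14$ for all $k\le n^2R^2/512$.*

**Proof:** Let $d=n-1$ and $K=[-3R/4,R/4]\times B^d$, where $B^d$ is the unit ball of $\mathbb R^d$. Consider first the walk in $\mathbb R\times B^d$. There $r_j$ depends only on the last $d$ coordinates of the $\xi_i$, and direct calculation gives
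$$\mathbf Er_1^2=\frac1{d-2},\qquad\mathbf Er_j^2=\frac2{d(d-2)}\quad(j\ge2).$$
The first coordinate of $Z_k$ is a martingale with variance $\mathbf ES_k$. By Kolmogorov's inequality, it leaves $(-R/4,R/4)$ within $k$ steps with probability at most $16\,\mathbf ES_k/R^2\le\frac14$. Until then the walk agrees with the walk in $K$. By symmetry, $\mu$ gives mass at most $\frac12$ to $\{y_1>-R/4\}$. □

### 4.3 Approximating capacity

**Corollary 2** *Let $n\ge3$ and $B\subseteq K\subseteq RB$. With probability at least $\frac34$, we can estimate $\operatorname{cap}K$ to within a factor $1\pm\varepsilon$ using a number of chord computations polynomial in $n$, $R$ and $1/\varepsilon$.*

**Proof:** By (2), it suffices to estimate $|K|$ and $\mathbf E_\mu\ell^2$. A chord from the origin decides membership, so [8] estimates $|K|$. By (2) and (3), $\mathbf E_\mu\ell^2\ge2/n$, while $\ell^2\le4R^2$. Chebyshev's inequality shows that $O(nR^2/\varepsilon^2)$ independent samples of $\ell^2$ suffice. Theorem 1 supplies them with total variation error as small as we please. □

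## 5 Conclusions

For $n\ge3$ and $B\subseteq K\subseteq RB$, the worst-case mixing time of the chord walk from the origin is $n^2R^2$, up to logarithms. Unlike the bound of [7] for the cosine billiard, this involves no curvature parameter. From a point at distance $\delta$ from the boundary we need $O^*(n^2R^2+nR^2\ln(R/\delta))$ steps. The corresponding bound of Lovász and Vempala [17] for hit-and-run is $O^*(n^3R^2\ln(R/\delta))$.

For uniform sampling, Corollary 1 shows that the short steps of [6] are not a necessary price of coupling. When $R=O(n)$ it gives $O(n^4)$ expected steps for fixed accuracy, against $O^*(n^{6.5})$ for the accelerated method of [6]. It attains, from a single point, the order $n^2R^2$ proved in [17] from a warm start. It does not beat the best annealing algorithms, which use $O^*(n^{2.5})$ membership queries for nearly isotropic bodies [14].

Bubeck, Eldan and Lehec [5] also coupled reflected Brownian motions in order to sample, but their discretisation cost large powers of $n$ and $1/\varepsilon$. Theorem 2 has no discretisation error. Exact simulation of reflected motion was studied earlier for planar wedges [4], and for oblique reflection in the orthant [3], where the expected running time is infinite. Our bounds concern normal reflection only.

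The cosine billiard, known in operations research as running shake-and-bake [11], has surface measure as its stationary law. Our proof does not cover it, because the exact clock depends on the directions being uniform. An approximate clock might be enough to remove the curvature condition there too.
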